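# Self-Enforcing Teamwork: Independent Bandits in Large Teams Can Sustain Effort That Equilibrium Rules Out

Claude

*Autonomous unpublished manuscript*

## Abstract

In a teamwork game, self-interested agents divide their time between leisure and a jointly evaluated task. Pairs of independent Boltzmann bandits have been observed to learn the Nash equilibria of these games. We prove that larger teams of the same learners can behave differently forever. We consider additive tasks with a logistic or similar evaluation, and teams formed by a fixed group of novices and sufficiently many, sufficiently skilled experts. The passing threshold lies in an interval that leaves the experts nearly indifferent between their two best actions. The game is dominance solvable, and no novice contributes in its equilibrium. Yet, at every sufficiently low temperature and with vanishing learning rates indexed by the episode, there is positive probability that all novices supply their largest undominated effort with a long-run frequency (weighted by the learning rates) exponentially close to one. This probability approaches one when the agents start from small uninformed values and learn slowly. The effort is enforced by rare collapses that follow attempts to free-ride, and it can leave every member better off than in equilibrium.

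## 1. Introduction

Most teams cannot oblige their members to contribute. Predicting what such a team will achieve requires a model of its incentives and a model of how its members adapt to them.

López de Aberasturi Gómez, Sierra and Sabater-Mir [9] proposed both. Their *teamwork games* turn Steiner's theory of group productivity [10] into a non-cooperative game. Their multiagent multi-armed bandit (MA-MAB) system lets each member learn from her own rewards alone. In experiments with two agents, learned productivity closely matched the Nash equilibrium (NE). They left larger teams for future work.

There are good reasons to expect this agreement to persist. The agents do not observe one another, do not condition on past play and do not value future rewards, so they seem unable to punish anyone. If their estimates converge, the limit is an approximate NE. Vanishing learning rates also remove the sampling accidents that are known to produce cooperation among fast learners.

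This paper shows that the expectation is wrong, even for additive tasks that are solved by iterated dominance. A large team of bandits can develop its own enforcement mechanism, and we identify exactly the effort that this mechanism sustains.

### 1.1. Our contribution

We ask whether bandits must eventually free-ride when equilibrium says that they should. Our answer concerns additive tasks and teams of novices and many experts (Assumptions 3.1 and 3.2), with a passing threshold just above a critical value.

- **Permanent effort out of equilibrium.** Novices contribute nothing in the unique NE. At every sufficiently low temperature $\tau$, with positive probability, they instead work as they would under an infinitely hard evaluation. They do so with weighted long-run frequency at least $1-e^{-\kappa/\tau}$ (Theorem 6.1).
- **No prepared initial state is needed.** The probability is positive from all positive initial values. It is close to one from a small uninformed initialisation with small learning rates.
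- **The discrepancy is large.** With the 101 arms of [9], every vector of novice efforts between 1% and 98% is sustained in some game whose equilibrium prescribes 0% (Corollary 6.2). In the example of Section 4.1, equilibrium predicts that the team fails, whereas the bandits obtain almost full marks and all of them more than double their rewards.

The results hold both for the normalised soft-max of [9] and for the standard one.

Section 2 reviews earlier work. Sections 3 and 4 present the games and their equilibria, and Section 5 the learners. Section 6 states and discusses the results, and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Social loafing and social compensation

*Social loafing* is the reduction of effort by members who can rely on their teammates. *Social compensation* is the extra effort of members who expect their teammates to perform badly [12]. In our games, equilibrium predicts complete loafing. The bandits instead compensate for a poor performance of their teammates that almost never takes place.

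### 2.2. Multiagent bandits and equilibrium

Leslie and Collins [8] related value-based learning to Nash distributions, which are fixed points of smooth best responses. Their learners divide each update by the probability of the chosen arm. Kaisers and Tuyls [6] stressed that this correction changes the dynamics. The agents of [9] do not apply it. Cominetti, Melo and Sorin [3] studied the uncorrected process and proved convergence when choices are sufficiently noisy. We use the same mean dynamics at the opposite end of the temperature range.

### 2.3. Cooperation among memoryless learners

Waltman and Kaymak [11] and Dolgopolov [4] obtained cooperation from Boltzmann learners with constant, sufficiently high learning rates. Wunder, Littman and Babes [13] observed recurrent cooperation among $\varepsilon$-greedy learners.

The closest work is that of Banchio and Mantegazza [1]. They showed, in the fluid limit of $\varepsilon$-greedy learning with a fixed exploration rate, that unequal update frequencies can sustain cooperation in the prisoner's dilemma. The idea that stale estimates make deviations look unprofitable is theirs. The idea that a disappointed partner punishes by changing her action appears in aspiration learning [7].

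Other results point towards equilibrium. Goll, Heitzig and Barfuss [5] found that apparently stable cooperation between slow Boltzmann learners in the prisoner's dilemma is a transient. Xu and Zhao [14] showed that the NE is selected in a class of Bertrand-like games as exploration vanishes.

In our result the learning rates vanish and the temperature is arbitrarily low. Cooperation is nevertheless permanent, and its frequency tends to one as the temperature falls.

## 3. Teamwork games with novices and experts

### 3.1. Model

Player $k$ has expertise $p_k$ and devotes a fraction $a_k$ of a turn of length $\Delta$ to the task. Her arms are $\mathcal A=\{0,h,\dots,1\}$, where $h=1/K$. As in [9], the outcome of an additive task and the rewards are

$$G=\Delta\sum_k p_ka_k,\qquad R_k(\mathbf a)=\Delta^\alpha(1-a_k)^\alpha\,\sigma(G),\qquad \sigma(G)=d\,s(\gamma(G-b)).$$

Here $\alpha,\gamma,d>0$ and $b$ is the passing threshold. The function $s:\mathbb R\to(0,\infty)$ is bounded and twice continuously differentiable, with

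$$s'>0,\qquad(\log s)''<0,\qquad s(z)e^{-z}\to1\ \text{ as }z\to-\infty.$$

The logistic function $s(z)=1/(1+e^{-z})$, used in [9], is the main example. These conditions imply that $\lambda=s'/s$ decreases from 1 to 0 and that $s(z)\le e^z$.

We call $w_k=\gamma\Delta p_k$ the *weight* of player $k$, and write $z(\mathbf a)=\sum_kw_ka_k-\gamma b$. Any positive weights are compatible with $p_k\le1$ if $\Delta$ is large. Arm 1 always pays zero. The other $K$ arms form the set $\mathcal B$.

**Definition 3.1 (Ceiling).** Let $v_k(a)=(1-a)^\alpha e^{w_ka}$. When $v_k$ has a unique maximiser $\bar a_k\in\mathcal A$, we call it the *ceiling* of player $k$.

As $b\to\infty$, player $k$'s reward becomes proportional to $v_k$. Her ceiling is thus her effort under an infinitely hard evaluation. It lies within one grid step of $\max\{0,1-\alpha/w_k\}$.

The team consists of $N\ge1$ novices, indexed by $i$, and $m$ experts, indexed by $j$.

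**Assumption 3.1 (Novices).** Each novice has a ceiling $\bar a_i\ge h$, and $v_i(\bar a_i-h)>v_i(1-h)$.

In particular, $\bar a_i\le1-2h$. Novices may have different weights.

**Assumption 3.2 (Experts).** The experts have a common weight $w$, with $g:=wh>\alpha\log2$. If $z^*$ is the unique solution of $s(z^*)=2^\alpha s(z^*-g)$, then

$$w_i\,\lambda\Big(z^*-\sum_{i'}w_{i'}\bar a_{i'}\Big)<\alpha\quad\text{for every novice }i.$$

Since $z^*\to\infty$ as $w\to\infty$, this holds for all sufficiently skilled experts. The function $v_j$ is strictly increasing on $\mathcal B$, so $\bar a_j=1-h$.

We describe the passing threshold through

$$\varepsilon=z^*-z(\bar{\mathbf a}),$$

which is an increasing affine function of $b$. At $\varepsilon=0$, an expert whose teammates play their ceilings is indifferent between $1-h$ and $1-2h$.

## 4. Equilibria in teamwork games with novices and experts

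**Proposition 4.1.** Under Assumptions 3.1 and 3.2, every arm above a player's ceiling is strictly dominated by the ceiling. For all sufficiently small $\varepsilon>0$ and all $m$, iterated elimination of strictly dominated arms leaves a single profile. In it, the experts play $1-h$ and the novices play $0$.

The proof is in Appendix A. This profile is therefore the only Nash equilibrium and the only correlated equilibrium.

### 4.1. An example

Take $K=100$, $\alpha=2$, $d=10$ and the logistic evaluation, as in [9]. Let there be ten novices of weight $2.5$, whose ceiling is 20%. Choose $w=100\log(4+3e^4)\approx512$, which gives $z^*=4$. Assumption 3.1 holds, and so does Assumption 3.2, because $2.5\,\lambda(-1)\approx1.83<2$. For small $\varepsilon$ we obtain the following values.

| | Nash equilibrium | Ceiling profile $\bar{\mathbf a}$ |
|---|---|---|
| Novice's effort | 0% | 20% |
| Expert's effort | 99% | 99% |
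| Evaluation (pass mark 5) | 2.69 | 9.82 |
| Novice's reward, in units of $\Delta^2$ | 2.69 | 6.28 |
| Expert's reward, in units of $10^{-4}\Delta^2$ | 2.69 | 9.82 |

Everyone prefers $\bar{\mathbf a}$, but it is far from an equilibrium. A novice who stopped working would raise her reward from 6.28 to 9.71.

## 5. Multiagent multi-armed bandit learning

Agent $k$ keeps a value $Q_k(a)$ for each arm. In every episode the agents choose independently, with probabilities

$$\pi_k(a)\propto\exp\big(Q_k(a)/T_k\big).$$

Either all agents use the *relative rule* $T_k=\tau\max_aQ_k(a)$ of [9], or all use the *standard rule* $T_k=\tau$. After episode $n$, only the chosen arm is updated:

$$Q_k^{n+1}(a)=Q_k^n(a)+\ell_n\mathbf 1\{a_k^n=a\}\big(R_k(\mathbf a^n)-Q_k^n(a)\big).$$

The learning rates $\ell_n\in(0,1]$ are common to all agents and indexed by the episode. They satisfy $\sum\ell_n=\infty$ and $\sum\ell_n^2<\infty$. Initial values are non-negative, and positive on $\mathcal B$. The *uninformed start at level $q$* gives the value $q$ to every arm in $\mathcal B$, and zero to arm 1.

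## 6. Results and discussion

### 6.1. Long-run behaviour

**Theorem 6.1.** Let Assumptions 3.1 and 3.2 hold, and fix either choice rule. There is $\varepsilon^*>0$ such that each $\varepsilon\in(0,\varepsilon^*)$ has an $m_0$ with the following property. For every $m\ge m_0$ and every sufficiently small $q>0$, there are $\kappa,\tau_0>0$ such that the statements below hold for all $\tau<\tau_0$.

Let $\mathcal W$ be the event that

$$\liminf_{n\to\infty}\frac{\sum_{e\le n}\ell_e\,\mathbf 1\{\mathbf a^e=\bar{\mathbf a}\}}{\sum_{e\le n}\ell_e}\ \ge\ 1-e^{-\kappa/\tau}\tag{1}$$

and that the expected evaluation, given the current values, falls below $\sigma(G(\bar{\mathbf a}))/m$ infinitely often. Then:

1. $\mathbb P(\mathcal W)>0$ from all initial values.
2. From the uninformed start at level $q$, $\mathbb P(\mathcal W)\ge1-C_\tau\sum_n\ell_n^2$, where $C_\tau$ does not depend on the learning rates.

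If $\ell_n=\ell_1n^{-\nu}$ with $1/2<\nu<1$, both statements also hold with the unweighted frequency in (1).

The proof occupies Appendices B to D. It gives a single $m_0$ for all $\varepsilon$ in a compact subset of $(0,\varepsilon^*)$, so a given large team is covered for a whole interval of thresholds. For rates proportional to $1/n$, the frequency in (1) is a logarithmic density.

**Corollary 6.2.** Fix $\alpha$, $s$, $K\ge3$ and any vector of efforts in $\{h,\dots,1-2h\}^N$. There is a dominance-solvable additive teamwork game in which the $N$ novices contribute nothing in equilibrium, while Theorem 6.1 holds with this vector as their ceilings.

Efforts above the ceilings are strictly dominated. The bandits therefore sustain the most effort that is compatible with one round of elimination.

### 6.2. How the team enforces effort

The values repeatedly pass through four phases.

1. **Calm.** Everyone plays her ceiling, and the other arms have low, stale values. Rare exploration slowly corrects them. The experts finish learning first, and find that their second-best arm is almost as good as their best.
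2. **Alarm.** A novice discovers that she can work less. The experts' rewards drop slightly, which is enough to make them try their second-best arm.
3. **Collapse.** The experts' reduced effort lowers each other's rewards, and they end up choosing almost uniformly. The team is now far below the threshold, where each ceiling is the best reply. The novices learn that working less does not pay.
4. **Recovery.** The experts return to their best arm so abruptly that the values of all other arms are frozen at their collapse levels.

The main difficulty is to prove that the experts will again finish learning first. The alarm interrupts the novices' learning, so they enter the collapse with fewer high values to forget. Their values therefore fall faster and end lower, which delays their learning in the next calm.

The calm lasts exponentially longer than the other phases. An observer who inspects the greedy policies will typically see the same profile $\bar{\mathbf a}$, although the values never converge.

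## 7. Conclusions, limitations, and future work

Equilibrium analysis and bandit learning can give opposite predictions for the same team, even when the game is dominance solvable. Lowering the temperature and training for longer do not reconcile them. In the teams studied here, learning removes social loafing without any agreement or intention to punish.

The theorem has limitations. It covers additive tasks with many experts who are much more skilled than the novices and nearly indifferent between two arms. We give no numerical bounds for $m_0$ or $\tau_0$, and those implicit in the proof are extreme. We do not claim that cooperation arises almost surely, and the two-agent experiments of [9] are not contradicted. Learning rates indexed by the number of pulls of each arm are not covered. It remains open how small a self-enforcing team can be, and whether conjunctive and disjunctive tasks behave similarly.

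## Appendix A. Proof of Proposition 4.1 and Corollary 6.2

Since $0<\lambda<1$, for $a<a'$ we have

$$\frac{R_k(a',\mathbf a_{-k})}{R_k(a,\mathbf a_{-k})}\le\frac{v_k(a')}{v_k(a)}.\tag{A.1}$$

Hence arms above the ceiling are strictly dominated by it.

Once they are removed, $z\le\bar z:=z^*-\varepsilon$. By log-concavity, one step up within $\mathcal B$ then multiplies an expert's reward by at least $2^{-\alpha}s(\bar z)/s(\bar z-g)$. This factor equals 1 at $\varepsilon=0$ and has positive derivative in $\varepsilon$. Only $1-h$ survives for the experts.

Now $z\ge\bar z-\sum_iw_i\bar a_i$. For small $\varepsilon$, Assumption 3.2 gives $\partial_{a_i}\log R_i\le-\alpha+w_i\lambda(z)<0$. Only 0 survives for the novices. ∎

For the corollary, given a target $\bar a_i$, choose the weight at which $v_i(\bar a_i-h)=v_i(\bar a_i)$. By strict log-concavity, these two arms strictly beat all others, including $1-h$. A slightly larger weight satisfies Assumption 3.1 with ceiling $\bar a_i$. Then take $w$ large, $\varepsilon$ small and $m$ large. ∎

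## Appendix B. The mean dynamics

### B.1. Conventions

Divide player $k$'s rewards and values by $\bar R_k=R_k(\bar{\mathbf a})$, and put $u_k=R_k/\bar R_k$. The temperature becomes $T_k=\tau\max_aQ_k(a)$ or $T_k=\tau/\bar R_k$. Note that $\bar R_i\ge2^\alpha\bar R_j$. With $U_k(a)=\mathbb E_{\pi_{-k}}u_k(a,\cdot)$, the mean dynamics are

$$\dot Q_k(a)=\pi_k(a)\big(U_k(a)-Q_k(a)\big).\tag{B.1}$$

The positive constants $c,C$ depend only on $\alpha$, $K$, $s$, the novices' weights and $w$. They may change from line to line. We choose $\mu,\delta,\varepsilon,\zeta>0$ in this order, each sufficiently small given the previous ones. We then take $m$ large and $q$ small.

The symbols $o(1)$ and $O(\cdot)$ refer to $\tau\to0$ with everything else fixed, uniformly in the state. A time is *bounded* if it is $O(1)$. A quantity is *negligible* if it is $O(e^{-\kappa'/\tau})$ for some $\kappa'>0$.

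Let $\bar q$ be a constant exceeding all payoffs. Let $\underline q>0$ be smaller than all positive payoffs and all the numbers $q/\bar R_k$. The box

$$\mathcal X=\{\underline q\le Q_k(a)\le\bar q\text{ for }a\in\mathcal B,\quad0\le Q_k(1)\le\underline q/2\}$$

is invariant under both (B.1) and the algorithm. On it, $T_k$ is of order $\tau$ and $\dot T_k=O(\tau)$ almost everywhere.

An arm whose value is a fixed distance below the highest has negligible probability. This always applies to arm 1, so its effect on the estimates below is negligible. From now on, "arm" means an arm in $\mathcal B$.

A *side arm* is any arm other than the ceiling. A novice's arms below her ceiling are *tempting*. All other side arms are *inferior*. Put $u_k^*(a)=u_k(a,\bar{\mathbf a}_{-k})\ge c$. By Appendix A, $u_j^*$ is strictly increasing, and

$$\begin{gathered}u_i^*\ge1+c\ \text{ on tempting arms},\qquad u_i^*\le1-c\ \text{ on inferior arms},\\ 1-C\varepsilon\le u_j^*(1-2h)\le1-c\varepsilon.\end{gathered}\tag{B.2}$$

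Define the ceiling value, the *gap* and the *odds* by

$$V_k=Q_k(\bar a_k),\qquad D_k(a)=V_k-Q_k(a),\qquad r_k(a)=\frac{\pi_k(a)}{\pi_k(\bar a_k)}=e^{-D_k(a)/T_k}.$$

Dropping indices, (B.1) gives

$$\begin{aligned}\dot D&=\pi(\bar a)\big[U(\bar a)-V-r\,(U(a)-Q(a))\big]\\&=\pi(\bar a)\big[U(\bar a)-U(a)+(1-r)(U(a)-V)-rD\big].\end{aligned}\tag{B.3}$$

Moreover, $T\frac{d}{dt}\log r=-\dot D-\dot T\log r$. At any fixed level of $r$, the odds therefore move in the direction opposite to $\dot D$, provided that $\dot D$ is bounded away from zero uniformly in $\tau$. We use this fact repeatedly.

A ceiling is *on top* if it has its owner's highest value. In that case $\pi(\bar a)\ge1/(K+1)$, and

$$\dot D\ge\pi(\bar a)\big[U(\bar a)-U(a)-D\big]\quad\text{whenever }U(a)\ge Q(a).\tag{B.4}$$

Finally, write $r_j=r_j(1-2h)$ and

$$Y=\sum_jr_j,\qquad\Sigma=\frac{\mathbb E\,s(z)}{s(\bar z)},\qquad P=\prod_k\pi_k(\bar a_k),\qquad\chi=\frac1K\sum_{e=0}^{K-1}\exp(-ge),\qquad\theta=\chi^m.$$

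As $\chi<1$, the number $\theta$ is exponentially small in $m$. The experts are *ordered* if every $Q_j$ is non-decreasing on $\mathcal B$.

### B.2. Three lemmas

**Lemma B.1 (Payoffs).**

(a) Always, $c\Sigma\le U_k(a)\le C\Sigma$ and $U_i(\bar a_i-h)-U_i(1-h)\ge c\Sigma$.

(b) If the novices' inferior arms have total probability at most $c\varepsilon$, then $U_j(a+h)-U_j(a)\ge c\varepsilon\Sigma$ for consecutive arms.

(c) There is a constant $Y_0$ with the following property. Call a state a *slump* if the experts are ordered and $Y\ge Y_0$. In a slump, each $U_j$ is strictly increasing, every side arm satisfies $U_k(\bar a_k)-U_k(a)\ge c\Sigma$, and

$$c\,\theta\,e^{c(m-Y)}\le\Sigma\le Ce^{-cY}.\tag{B.5}$$

If, in addition, $r_j(0)\ge e^{-1/m}$ for all $j$, then $\Sigma\le C\theta$.

*Proof.* (a) Changing one player's action changes $s(z)$ by a factor between $c$ and $C$. This gives the first claim. The second follows from (A.1) and Assumption 3.1.

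(b) Move the total probability $x$ of those arms to the ceilings. The novices jointly affect $s(z)$ by at most a constant factor, and they choose independently of the experts. Each $U_j(a)$ therefore changes by a relative amount of at most $Cx$. After the move, $U_j(a+h)\ge(1+c\varepsilon)U_j(a)$ by Appendix A.

(c) Let $Z_j=e^{w(a_j-\bar a_j)}\le1$ and $\phi_j=\mathbb EZ_j$. When the experts are ordered, $\pi_j(1-2h)\ge cr_j$. Hence $\phi_j\le1-cr_j$ and $\mathbb EZ_j^2\le(1-cr_j)\phi_j$.

Fix the action of any one player. By independence, $\mathbb Ee^{2z}\le Ce^{-cY}\mathbb Ee^z$. The function $\psi(z)=s(z)e^{-z}$ decreases from 1, so $1-\psi(z)\le1-\psi(-L)+e^{L+z}$ for every $L$. Therefore

$$0\le1-\frac{\mathbb E\,s(z)}{\mathbb E\,e^z}\le1-\psi(-L)+Ce^{L-cY}.$$

The right side is as small as we wish if $L$, and then $Y_0$, are large. Up to this relative error, $U_k$ is proportional to $v_k$. This proves the comparisons between arms. It also gives $c\prod\phi_j\le\Sigma\le C\prod\phi_j$, and hence the upper bound in (B.5).

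A non-decreasing $\pi_j$ is a mixture of uniform distributions on upper segments of $\mathcal B$. Each of them gives $Z_j$ a mean of at least $\chi$. The singleton $\{1-h\}$ gives mean 1 and has weight $\pi_j(1-h)(1-r_j)$. So $\phi_j\ge\chi e^{c(1-r_j)}$, which gives the lower bound in (B.5).

Finally, $r_j(0)\ge e^{-1/m}$ implies $\phi_j\le e^{1/m}\chi$. ∎

**Lemma B.2 (Order).** Suppose that $U_k(a')>U_k(a)$ on a time interval and that $Q_k(a')\ge Q_k(a)$ at its start. Then $Q_k(a')>Q_k(a)$ on the rest of it.

*Proof.* When the two values are equal, so are the two probabilities, and the difference of the values has positive derivative. ∎

In particular, a slump persists as long as $Y\ge Y_0$. During a slump, a ceiling that is on top stays on top.

**Lemma B.3 (Ratchet).** Suppose that a slump lasts throughout an interval $[t',t'']$ of bounded length, and that all ceilings are on top at $t'$. Then every side arm satisfies

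$$Q_k(a)(t'')+c\int_{t'+\sqrt\tau}^{t''}\Sigma\,\frac{r_k(a)}{1-r_k(a)}\,dt\le Q_k(a)(t')+o(1).$$

The integral is omitted if $t''<t'+\sqrt\tau$.

*Proof.* Lemma B.1(c) gives $U(\bar a)-U(a)\ge c\theta$, and $rD\le T$. By (B.3), there is $r_*<1$, independent of $\tau$, such that $\dot D\ge c\theta$ whenever $r\ge r_*$. So $r$ falls below $r_*$ within time $O(\tau)$ and stays there.

From then on, $\Phi=Q(a)-T\log(1-r)$ equals $Q(a)+O(\tau)$. Since $\pi(a)=r\pi(\bar a)$,

$$\dot\Phi=\frac{\dot Q(a)-r\dot V}{1-r}+O(\tau)=-\frac{\pi(a)\,[U(\bar a)-U(a)-D]}{1-r}+O(\tau).$$

Here $\pi(a)D\le T=O(\tau)$. Integrate from $t'+\sqrt\tau$, noting that $Q(a)$ changes by $o(1)$ before that time. ∎

## Appendix C. The cycle

Let $q_N$ be the largest value of a novice's side arm, and $q_E$ the smallest value of an expert's arm. Let $\mathcal R$ be the relatively open subset of $\mathcal X$ where:

- (R1) $|V_k-1|<\zeta$ for all players;
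- (R2) $Q_j(a)<u_j^*(a)+\zeta$ for all side arms of experts;
- (R3) $q_N<m^2\theta$ and $q_N<2^{-\alpha/2}q_E$;
- (R4) $Q_i(1-h)<Q_i(\bar a_i-h)$ for all novices.

**Proposition C.1.** There is $\kappa>0$ such that the following hold for all small $\tau$.

(a) Every solution of (B.1) that starts in $\overline{\mathcal R}$ lies in $\mathcal R$ at some time $t_R\ge1$ for which

$$\frac1{t_R}\int_0^{t_R}(1-P)\,dt<\tfrac12e^{-\kappa/\tau}\qquad\text{and}\qquad\min_{[0,t_R]}\Sigma<\frac1{2m}.$$

(b) The solution from the uninformed start enters $\mathcal R$.

By Lemmas B.1(a) and B.2, condition (R4) holds at all positive times in both cases. We now follow the phases in turn.

### C.1. Calm

**Lemma C.2.** Start in $\overline{\mathcal R}$, and let $t_1$ be the first time at which a tempting arm has odds $\mu$. Then $t_1$ is finite. Both $1/t_1$ and the average of $1-P$ over $[0,t_1]$ are negligible. At time $t_1$:

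- $|V_k-1|\le C\zeta$ for all players;
- $Q_j(a)=u_j^*(a)+o(1)$ for all side arms of experts;
- the novices' inferior arms have values at most $1-c$, and $Q_i(1-h)\le2m^2\theta$.

*Proof.* **Step 1: the ceiling values stay near 1.** We work before $t_1$. Assume provisionally that all inferior arms have gaps of at least $\zeta$, as they do initially. Their probabilities are then negligible.

Let $X\le NK\mu$ be the total probability of the tempting arms. Let $X_{-i}$ be the same sum without novice $i$. Then

$$u_k^*(a)-CX-o(1)\le U_k(a)\le u_k^*(a)+o(1),\qquad U_i(\bar a_i)\le1-cX_{-i}+o(1).\tag{C.1}$$

So $V_k\le1+\zeta$, and every inferior value stays at most $u_k^*(a)+\zeta$. A tempting arm has a value below $V_i$. As $\mu$ and $\zeta$ are small, (B.2) gives

$$\dot Q_i(a)\ge c\,\pi_i(a)\quad\text{for tempting arms},\qquad\text{and hence}\qquad\int X\,dt\le C.\tag{C.2}$$

Let $t_0$ be the first time at which a tempting arm has value $1-2\zeta$. Until then, $X$ is negligible and $V_k\ge1-\zeta$, each fact maintaining the other.

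Let $i$ own that arm. Its value keeps rising, so $1-2\zeta\le V_i\le1+\zeta$ from $t_0$ on. By (C.1), $\dot V_i\le3\zeta-cX_{-i}$. Thus $\int X_{-i}\,dt\le C\zeta$ over every interval of length at most one.

Each tempting arm of $i$ has negligible probability while its value is below $1-3\zeta$. By (C.2), its probability integrates to at most $C\zeta$ afterwards. So $\int X\,dt\le C\zeta$ over every such interval as well. Since

$$\dot V_k\ge\pi_k(\bar a_k)(1-V_k)-CX-o(1)$$

and $\pi_k(\bar a_k)\ge1/2$, we get $V_k\ge1-C\zeta$ for all players.

The gaps of the inferior arms are therefore at least $c\varepsilon-C\zeta>2\zeta$, and the provisional assumption never fails. For fixed $\tau$, all probabilities are bounded below on $\mathcal X$. So (C.2) forces $t_1<\infty$.

**Step 2: the experts learn first.** Put $\eta=2^{\alpha/4}$, and let $q_N$ denote its initial value. Before $t_0$, some tempting arm $a$ must climb from at most $q_N$ to $\eta q_N$. This climb requires

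$$\int\pi_i(a)\,dt\ge(\eta-1)\underline q/\bar q.$$

Meanwhile, the experts' values stay at least $\eta^2q_N$, by (R3) and because their payoffs are at least $c$. During the climb, the relative rule gives, for every arm $a'$ of an expert,

$$\pi_i(a)\le\exp\Big[\frac1\tau\Big(\frac{\eta q_N}{1-\zeta}-1\Big)\Big],\qquad\pi_j(a')\ge c\exp\Big[\frac1\tau\Big(\frac{\eta^2q_N}{1+\zeta}-1\Big)\Big].$$

The standard rule gives

$$\pi_i(a)\le e^{-\bar R_i(1-2\zeta)/\tau},\qquad\pi_j(a')\ge c\,e^{-\bar R_j(1+\zeta)/\tau}.$$

Recall that $q_N\ge\underline q$ and $\bar R_i\ge2^\alpha\bar R_j$. Under both rules, $\pi_i(a)$ and $\pi_i(a)/\pi_j(a')$ are negligible. Hence $1/t_0$ is negligible and $\int_0^{t_0}\pi_j(a')\,dt\to\infty$.

It follows that $Q_j(a')=u_j^*(a')+o(1)$ at $t_0$. For a side arm, the further error up to $t_1$ is at most $C\int\pi_j(a')X\,dt+o(1)=o(1)$. The claim about $1-P$ follows from (C.2).

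**Step 3: each novice keeps one low value.** Let $a=1-h$, $a'=\bar a_i-h$ and $H=Q_i(a')-Q_i(a)\ge0$. Then

$$\dot H=\pi_i(a')\big[U_i(a')-Q_i(a')-e^{-H/T_i}(U_i(a)-Q_i(a))\big].$$

If $U_i(a)\le Q_i(a)$ or $H\ge\sqrt\tau$, the bracket is at least $c$ by (C.2). Otherwise it is at least $U_i(a')-U_i(a)-H\ge c$, by Lemma B.1(a).

Consequently, $\dot H>0$ and $\dot Q_i(a)\le Ce^{-H/T_i}\dot H$. Since $T_i=O(\tau)$, the value $Q_i(a)$ rises by $O(\tau)$ in total. ∎

### C.2. Alarm

**Lemma C.3.** At time $t_1+\delta$, the experts are ordered and $r_j\ge\mu^2$ for every $j$. All values of experts and all $V_i$ are at least $c$, and $Q_i(1-h)\le3m^2\theta$.

*Proof.* Values move at speed at most $C$. On $[t_1,t_1+\delta]$ we therefore have $|V_k-1|\le C\delta$, and the novices' inferior arms have negligible probability. This gives the claims about values. The experts are ordered at $t_1$, and remain so by Lemmas B.1(b) and B.2.

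Let $i$ be a novice whose tempting arm has odds $\mu$ at $t_1$. Let $x$ be the probability that some other player plays below her ceiling. Then $U_i(\bar a_i)\le1-cx+o(1)$, whereas $U_i(a)\ge1+c-Cx$ for tempting arms.

Whenever the largest odds among $i$'s tempting arms equal $\mu$, each arm attaining them satisfies, by (B.3),

$$\dot D/\pi_i(\bar a_i)\le-cx+C\delta-\mu(c-Cx)\le-c\mu.$$

The last inequality uses that $\mu$ is small and that $\delta$ is small relative to $\mu$. So the largest odds remain at least $\mu$, and $i$ plays below her ceiling with probability at least $\mu/2$.

Hence $U_j(\bar a_j)-V_j\le-c\mu$ for every expert. While $r_j\le\mu^2$, (B.3) gives $\dot D_j(1-2h)\le-c\mu$. This gap is at most $C\varepsilon$ at $t_1$, and $\varepsilon$ is small relative to $\mu\delta$. So $r_j$ reaches $\mu^2$ within the interval and cannot fall back. ∎

### C.3. Collapse

Reset the clock to zero at $t_1+\delta$. For a large constant $A$, define $t_2$ by $e^{-t_2/K}=Am\theta$.

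**Lemma C.4.** The state is a slump on $[0,t_2]$. At $t_2$, all ceilings are on top and $\Sigma\le C\theta$. At that time the experts' values lie in $[cm\theta,Cm\theta]$, and the novices' values are at most $2\sqrt m\,\theta$.

*Proof.* We use the identity

$$\frac d{dt}\sum_{a\in\mathcal B}\log Q_k(a)=\sum_{a\in\mathcal B}\pi_k(a)\Big(\frac{U_k(a)}{Q_k(a)}-1\Big).\tag{C.3}$$

Its right side is at least $-1$, so ordered experts satisfy $V_j\ge ce^{-t/K}$. By (B.3), each of their side arms satisfies

$$\dot D\le\pi_j(\bar a_j)\big[C\Sigma-(1-r)V_j\big].\tag{C.4}$$

**Step 1: the experts become almost uniform.** Consider an interval $[0,t_*]$, where the constant $t_*$ is chosen below independently of $m$. While all $r_j\ge\mu^2$, the state is a slump and $\Sigma\le Ce^{-c\mu^2m}$. For large $m$, (C.4) then prevents any $r_j$ from falling below $\mu^2$ on this interval.

Until $D_j(0)$ first falls to $\sqrt\tau$, the value $Q_j(0)$ changes by $o(1)$. Thus $V_j\ge c$ and $\dot D_j(0)\le-c$, and this stage takes at most a constant time. Afterwards, (C.4) gives $\dot D_j(0)\le-c/m$ whenever $r_j(0)\le e^{-1/m}$. For a suitable constant $t_*$, we conclude that

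$$r_j(0)\ge e^{-1/m}\quad\text{for all }j\tag{C.5}$$

holds at $t_*$.

Condition (C.5) implies $\Sigma\le C\theta$. By (C.4), it persists while all $V_j\ge Cm\theta$. It therefore holds on $[t_*,t_2]$ if $A$ is large.

On that interval $Q_j(a)=V_j-O(\tau)$. The right side of (C.3) is then at most $-1+C\theta e^{t/K}+o(1)$, and its middle term integrates to at most $C$. So all values of experts at $t_2$ are within constant factors of $e^{-t_2/K}$.

**Step 2: the novices' ceilings return to the top.** Let $M=\max_aQ_i(a)$ and $H=M-V_i$. Until $H$ first falls to $\sqrt\tau$, the value $V_i\ge c$ changes by $o(1)$, and $\dot H\le-c$ because all payoffs are tiny. This takes at most a constant time.

On $[0,t_*]$ we have $V_i\ge ce^{-t_*}\ge U_i(\bar a_i)$. If $H>0$ and $a$ is a highest arm, this gives

$$\dot H\le-\pi_i(a)\big[U_i(\bar a_i)-U_i(a)\big]\le-c\theta.$$

After enlarging $t_*$ if necessary, $H$ reaches zero before $t_*$. The ceiling stays on top by Lemma B.2.

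**Step 3: the novices fall faster.** On $[0,t_*]$, a novice's arm $1-h$ has negligible probability, so $Q_i(1-h)\le4m^2\theta$ at $t_*$. Put

$$\Lambda=\sum_{a\in\mathcal B}\log^+\frac{Q_i(a)}{\sqrt m\,\theta},\qquad\text{so that}\qquad\Lambda(t_*)\le(K-1)\log\frac1\theta+C\log m.$$

Suppose that $M\ge2\sqrt m\,\theta$ at a time in $[t_*,t_2]$. Arms of value at most $\sqrt m\,\theta$ then have negligible probability, and the others have $U_i(a)/Q_i(a)\le C/\sqrt m$. So $\dot\Lambda\le-1+C/\sqrt m$.

However, $t_2-t_*\ge K\log(1/\theta)-C\log m$, and $\log(1/\theta)$ is proportional to $m$. As $\Lambda\ge0$, the maximum $M$ must fall below $2\sqrt m\,\theta$ before $t_2$. It stays there until $t_2$, since all payoffs are at most $C\theta$. ∎

**Lemma C.5.** Let $t_3$ be the first time after $t_2$ at which $Y=Y_0$. Then $t_3$ is bounded. On $[t_2,t_3]$:

- all values of experts are at least $cm\theta$;
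- the experts' side values are at most $Cm\theta$;
- the novices' side values are at most $3\sqrt m\,\theta$.

*Proof.* Sum Lemma B.3 over the experts, with $a=1-2h$. For every bounded $t\le t_3$,

$$\int_{t_2+\sqrt\tau}^t\Sigma\sum_j\frac{r_j}{1-r_j}\,dt\le Cm^2\theta.\tag{C.6}$$

The integrand is at least $c\theta Y_0$, so $t_3-t_2\le Cm^2$. The upper bounds now follow from Lemmas B.3 and C.4.

For the lower bound, put $L=m-Y=\sum_j(1-r_j)$. By (B.5), $\Sigma\ge c\theta L$, and

$$\Sigma\le m^2\theta\quad\Longrightarrow\quad L\le C\log m\le m/2.\tag{C.7}$$

At such times, the Cauchy–Schwarz inequality gives

$$\sum_j\frac{r_j}{1-r_j}\ge\frac{m^2}L-m\ge\frac{m^2}{2L}.$$

The integrand in (C.6) is then at least $cm^2\theta$. So the times in $[t_2,t_3]$ with $\Sigma\le m^2\theta$ have total length at most $C$.

At those times $\dot V_j\ge-V_j$. At all other times $U_j(\bar a_j)\ge cm^2\theta$, so $V_j$ increases whenever it is at most $V_j(t_2)$. Hence $V_j\ge cm\theta$ throughout.

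An arm whose value is below half of this bound has negligible probability. No value can therefore fall below a third of the bound in bounded time. ∎

### C.4. Recovery

**Lemma C.6.** Fix $\omega\in(0,m\theta]$, independent of $\tau$. Suppose that a slump lasts throughout $[t',t_3]$ with all ceilings on top, and that $Y(t')\ge m/2$ and $Y(t_3)=Y_0$. Suppose also that on this interval

$$\Sigma\ge m\omega,\qquad V_j\ge c\omega,\qquad Q_k(a)\le C\omega\ \text{ for all side arms}.$$

Then (R1) holds at a bounded time after $t_3$, and all side values change by $o(1)$ between $t_3$ and that time.

*Proof.* **Step 1: the novices commit before the slump ends.** Put $T^*=\tau\omega$ under the relative rule and $T^*=\tau/\bar R_j$ under the standard rule. Let $I=\int_{t'}^{t_3}\Sigma\,dt$.

At least $m/4$ experts have $r_j(t')\ge1/4$, and one of them has $r_j(t_3)\le4Y_0/m$. Her gap $D_j(1-2h)$ grows from at most $CT^*$ to at least $cT^*\log m$. By (B.3), it grows at rate at most $C\Sigma$. Hence $I\ge cT^*\log m$.

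For a novice's side arm, $U_i(a)\ge cm\omega\ge Q_i(a)$. By (B.4) and Lemma B.1(c), $\dot D\ge c\Sigma$ whenever $D\le\omega$. Thus

$$D(t_3)\ge\min\{\omega,cI\}\ge cT^*\log m.$$

Under either rule, $T_i\le CT^*+\tau D$. So all odds of novices' side arms at $t_3$ are at most $m^{-c_1}$, for a constant $c_1>0$.

**Step 2: the slump does not resume.** On $[t_3,t_3+\sqrt\tau]$, values change by $o(1)$, so temperatures change by factors $1+o(1)$. Assume provisionally that $Y\le2Y_0$ and that the novices' side odds are at most $2m^{-c_1}$.

For large $m$, Lemma B.1(b) applies, and the experts remain ordered. Moreover,

$$\Sigma\ge P\ge\tfrac12\prod_j(1+Kr_j)^{-1}\ge c.$$

By (B.4) for the experts and (B.3) for the novices, every side arm satisfies $\dot D\ge\pi(\bar a)(c\varepsilon-D)$. Therefore

$$D(t)\ge\min\{D(t_3)+c\varepsilon(t-t_3),\ c\varepsilon\}.$$

No odds can exceed their level at $t_3$ by more than $o(1)$, so the provisional assumption never fails.

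At time $t_3+\sqrt\tau$, all side gaps are at least $c\varepsilon\sqrt\tau$. While this holds, side arms have probability $o(1)$, so their values change by $o(1)$ in bounded time. The same differential inequality then keeps the gaps above this level. Consequently $\dot V_k=1-V_k+o(1)$, and (R1) holds after a further time $\log(C/\zeta)$. ∎

### C.5. Proof of Proposition C.1

(a) Apply Lemmas C.2 to C.5. Let $t'$ be the last time in $[t_2,t_3]$ with $\Sigma\le m^2\theta$. By (C.7), $Y(t')\ge m/2$. So Lemma C.6 applies with $\omega=m\theta$.

At its end (R1) holds, the experts' side values lie in $[cm\theta,Cm\theta]$, and $q_N\le4\sqrt m\,\theta$. For large $m$, this gives (R2) and (R3).

The time elapsed after $t_1$ is bounded. By Lemma C.2, the average of $1-P$ over the whole cycle is therefore negligible. Finally, $\Sigma\le C\theta<1/(2m)$ at $t_2$.

(b) Put $\omega=q/\bar R_j$, and take $q$ so small that $\omega\le\theta/m^2$. The experts' initial values equal $\omega$, and those of the novices are at most $2^{-\alpha}\omega$. The initial state is a slump with $Y=m$ and all ceilings on top.

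As in (C.6), Lemma B.3 shows that $Y$ reaches $Y_0$ in bounded time and that side values rise by only $o(1)$ until then. Payoffs are at least $c\theta$ during the slump, so no value falls below its initial level, and $\Sigma\ge m\omega$.

Lemma C.6 therefore applies with $t'=0$. At its end, $q_N\le2^{-\alpha}\omega+o(1)$ and the experts' side values are $\omega+o(1)$. The state lies in $\mathcal R$. ∎

## Appendix D. Proof of Theorem 6.1

Fix a small $\tau$. The vector field $F$ of (B.1) is Lipschitz on $\mathcal X$, and the algorithm reads

$$Q^{n+1}=Q^n+\ell_n\big(F(Q^n)+\xi_n\big),$$

where the $\xi_n$ are bounded martingale differences. Give episode $n$ the duration $\ell_n$.

We use the standard Gronwall estimate of stochastic approximation (see [2, Proposition 4.1]). For each $L$ there is $C_L$ such that, for a duration $L$ after any episode $n$, the iterates stay within

$$C_L\Big(\sup_{e\ge n}\ell_e+\sup_{n'\ge n}\Big\|\sum_{e=n}^{n'}\ell_e\xi_e\Big\|\Big)$$

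of the solution of (B.1) started at $Q^n$.

**The cycle repeats.** For a fixed return time, the conclusions of Proposition C.1(a) are open conditions on the initial state. As $\overline{\mathcal R}$ is compact, finitely many return times suffice. They can be chosen so that each solution ends at a distance from $\mathcal X\setminus\mathcal R$ that is bounded below.

For $\beta>0$, let $\mathcal G_n$ be the event that both suprema above are at most $\beta$. On $\mathcal G_n$, the corresponding suprema for all later episodes are at most $2\beta$.

Suppose that $Q^n\in\mathcal R$, that $\mathcal G_n$ holds and that $\beta$ is small enough. By induction, the later episodes split into consecutive windows with the following properties:

- their durations are bounded above and below;
- each window ends in $\mathcal R$;
- each window contains an episode with $\Sigma<1/m$;
- on each window, the $\ell$-weighted average of $1-P(Q^e)$ is at most $\frac34e^{-\kappa/\tau}$.

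The martingale $\sum_e\ell_e\big(\mathbf 1\{\mathbf a^e=\bar{\mathbf a}\}-P(Q^e)\big)$ converges almost surely. So $\mathcal W$ holds almost surely on $\{Q^n\in\mathcal R\}\cap\mathcal G_n$.

If $\ell_n=\ell_1n^{-\nu}$ with $\nu<1$, a window that starts at episode $n$ has $o(n)$ episodes, and the rates within it are asymptotically equal. The martingale law of large numbers then gives the unweighted statement.

By Doob's inequality, whenever $Q^n\in\mathcal X$,

$$\mathbb P(\mathcal G_n\mid\text{the past})\ge1-C_\tau\sum_{e\ge n}\ell_e^2.\tag{D.1}$$

We take $C_\tau\ge\beta^{-2}$, so that (D.1) is trivial if some rate exceeds $\beta$.

**Statement 2.** For small $\beta$, Proposition C.1(b) and the Gronwall estimate show that the iterates enter $\mathcal R$ on $\mathcal G_1$. Apply (D.1) with $n=1$.

**Statement 1.** Every finite sequence of joint actions has positive probability. Since $\sum\ell_n=\infty$, repeating a joint action brings the chosen arms' values arbitrarily close to their payoffs. Play the following joint actions in order, each for a long block of episodes.

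1. Everyone plays arm 1.
2. For each novice $i$ and each of her side arms $a$, she plays $a$, the other novices play their ceilings, and the experts play 0.
3. For each expert $j$ and each of her side arms $a$, she plays $a$ and all others play their ceilings.
4. Everyone plays her ceiling.

The novices' payoffs in stage 2 are at most $Ce^{-g(K-1)m}\le C\theta$, and they satisfy (R4) by (A.1). Stage 3 brings the experts' side values close to $u_j^*(a)\ge c$. With long enough blocks, the final state therefore lies in $\mathcal R$.

The last block can be prolonged at will. We may thus arrange that $Q^n\in\mathcal R$ with positive probability at an episode $n$ for which the right side of (D.1) is positive. Hence $\mathbb P(\mathcal W)>0$. ∎

## References

[1] M. Banchio, G. Mantegazza, Artificial intelligence and spontaneous collusion, arXiv:2202.05946.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Springer, 1999.

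[3] R. Cominetti, E. Melo, S. Sorin, A payoff-based learning procedure and its application to traffic games, Games and Economic Behavior 70 (2010).

[4] A. Dolgopolov, Reinforcement learning in a prisoner's dilemma, Games and Economic Behavior 144 (2024).

[5] D. Goll, J. Heitzig, W. Barfuss, Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations, arXiv:2501.00160.

[6] M. Kaisers, K. Tuyls, Frequency adjusted multi-agent Q-learning, AAMAS, 2010.

[7] R. Karandikar, D. Mookherjee, D. Ray, F. Vega-Redondo, Evolving aspirations and cooperation, Journal of Economic Theory 80 (1998).

[8] D. S. Leslie, E. J. Collins, Individual Q-learning in normal form games, SIAM Journal on Control and Optimization 44 (2005).

[9] A. López de Aberasturi Gómez, C. Sierra, J. Sabater-Mir, Grounded predictions of teamwork as a one-shot game: a multiagent multi-armed bandits approach, arXiv:2409.17214.

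[10] I. D. Steiner, Group Process and Productivity, Academic Press, 1972.

[11] L. Waltman, U. Kaymak, Q-learning agents in a Cournot oligopoly model, Journal of Economic Dynamics and Control 32 (2008).

[12] K. D. Williams, S. J. Karau, Social loafing and social compensation: the effects of expectations of co-worker performance, Journal of Personality and Social Psychology 61 (1991).

[13] M. Wunder, M. Littman, M. Babes, Classes of multiagent Q-learning dynamics with ε-greedy exploration, ICML, 2010.

[14] Z. Xu, W. Zhao, Memoryless algorithmic collusion: sure to fail, slow to fall, arXiv:2409.01147.
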